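# EXACT BOUNDARIES FOR CONSISTENT VARIABLE SELECTION IN ADDITIVE MODELS WITH DEPENDENT COVARIATES

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine, with the exact constant, how small the non-zero components of an additive model can be if they are to be selected consistently. The components lie in Sobolev ellipsoids of unknown and possibly different orders, and the errors have an unknown constant variance. The covariate distribution is unknown, has marginal densities bounded above and below, and satisfies a Riesz condition. For a fixed number of covariates and errors with four moments, a rule based on one least squares fit is consistent above a boundary that involves a variance inflation matrix. If additive projections preserve smoothness, no rule is uniformly consistent below it. We then treat sparse models with sub-Gaussian errors, under growth conditions that allow exponentially many covariates. If the mean square contingencies of the covariates are not too large, the exact boundary is the same as for independent covariates with the same marginals. Under stronger sparsity conditions, it is attained in polynomial time.

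*Key words and phrases:* Adaptive selection, exact constant, mean square contingency, minimax lower bound, variance inflation, Wald statistic.

## 1. Introduction

Variable selection makes an additive model easier to interpret and to estimate. A consistency theorem guarantees that sufficiently large components are found. To compare selection methods, one also needs to know how large a component must be, and how much of that size is due to dependence among the covariates.

Xue (2009) applied the SCAD penalty of Fan and Li (2001) to the norms of polynomial splines. For a fixed number $d$ of covariates and fixed component functions, she showed that a local minimizer converges at the spline rate $\rho_n$ and removes the zero components. Her argument needs the non-zero components to be of larger order than $\rho_n$, which is at best $n^{-\beta/(2\beta+1)}$ for smoothness $\beta$. Ravikumar, Lafferty, Liu and Wasserman (2009) and Huang, Horowitz and Wei (2010) obtained selection consistency for large $d$.

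Two later lines of work are closest to ours. Wahl (2014) studied regression with dependent covariates and Gaussian errors. With the smoothness, the error variance and the number $s$ of non-zero components known, he reached signals below the estimation rate. His sample size condition has unspecified constants and exceeds its white noise counterpart by a factor $s^{1/(4\beta)}$. Ingster and Stepanova (2014) and Butucea and Stepanova (2017) found exact constants as $d\to\infty$, for known smoothness. They worked in the Gaussian white noise model, where the components are observed independently of one another.

For estimating one component, it is known that the other components can often be ignored to first order (Horowitz, Klemelä and Mammen (2006) and Gregory, Mammen and Wahl (2021)). Jirak, Meister and Rohde (2026) proved that, for slowly growing $d$, additive regression is asymptotically equivalent to a white noise model with a design-dependent operator. They also gave conditions under which a Hilbert–Schmidt part of that operator is negligible. These works do not give a selection boundary.

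In this article we find the exact boundary in regression with an unknown dependent design, unknown smoothness and unknown constant error variance. The assumptions are stated in Section 4.

- For fixed $d$, Theorem 1 gives the boundary without requiring a joint density. Its lower bound assumes that additive projections preserve smoothness. The constant can be strictly larger than the white noise constant.
- For sparse models, Theorem 2 shows that dependence does not change the constant if the mean square contingencies are not too large. Under this additional condition, it removes Wahl's factor $s^{1/(4\beta)}$ and needs only an upper bound on $s$.
- For smaller $s$, Theorem 3 attains the same constant without a search over subsets.

These results concern new selectors, not the SCAD estimator itself.

Section 2 gives the model and defines the boundaries. Section 3 constructs the selectors, and Section 4 states their properties. Section 5 works out three examples. All proofs are in the Appendix.

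## 2. The Model

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and

$$Y=\alpha_0+\sum_{l=1}^d\alpha_l(X_l)+\sigma\varepsilon,\qquad E\alpha_l(X_l)=0,\quad E(\varepsilon|\mathbf X)=0,\quad E(\varepsilon^2|\mathbf X)=1.\tag{2.1}$$

Write $\|\alpha_l\|^2=E\alpha_l^2(X_l)$, $\mathcal D=\{1,\ldots,d\}$ and $\mathcal S_0=\{l\in\mathcal D:\|\alpha_l\|>0\}$. We assume $|\mathcal S_0|\le s$, where $1\le s\le\bar s\le d$ and only $\bar s$ is known. The integers $d,s,\bar s$ and the distribution of $(\mathbf X,Y)$ may change with $n$. The constant $\sigma>0$ does not.

Let $\phi_k(x)=\sqrt2\cos(\pi kx)$ for $k\ge1$. For a function $g$ with coefficients $\theta_k=\int_0^1g\phi_k$, put $|g|_\beta^2=\sum_k(\pi k)^{2\beta}\theta_k^2$. In particular, $|g|_1^2=\int(g')^2$. Fix $1/2<\beta_0<\beta_1$ with $\beta_1>1$, fix $0<L_0\le L_1$, and set

$$a_n=\log(d\log n),\quad u_n=\sqrt{2a_n}+\sqrt{2\log s},\quad K_\beta=\Big(\frac{n^2}{a_n}\Big)^{1/(4\beta+1)},\quad \tau_0=\frac{K_{\beta_1}}{\log n}.$$

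We use $N$ basis functions for each covariate, $\phi=(\phi_1,\ldots,\phi_N)^T$. Let

$$G_{lj}=\mathrm{Cov}\{\phi(X_l),\phi(X_j)\},\qquad \Gamma_{lj}=G_{ll}^{-1/2}G_{lj}G_{jj}^{-1/2}.$$

For $B\subseteq\mathcal D$, let $G_B$ and $\Gamma_B$ be the corresponding block matrices. The $l$th diagonal block $V_{l,B}$ of $\Gamma_B^{-1}$ is a matrix version of the variance inflation factor, and $V_{l,B}\succeq I$.

For $\lambda=(\beta,\tau)$, let $D_\lambda=\mathrm{diag}\{(\pi k/\tau)^{2\beta}\}_{k\le N}$. Write $(\cdot)_+$ for the positive part of a symmetric matrix and $\|\cdot\|_F$ for the Frobenius norm. For positive definite $V$, define

$$M_l(\lambda,V)=\Big\{V^{1/2}\big(I-G_{ll}^{-1/2}D_\lambda G_{ll}^{-1/2}\big)V^{1/2}\Big\}_+,\tag{2.2}$$

$$r_l^2(\beta,L;V)=\inf_{\tau>0}\Big\{L^2\tau^{-2\beta}+\frac{\sqrt2\,\sigma^2u_n}{n}\,\|M_l((\beta,\tau),V)\|_F\Big\}.\tag{2.3}$$

The choice $V=V_{l,\mathcal D}$ gives the *joint boundary* $r_l^*(\beta,L)$. The choice $V=I$ gives the *marginal boundary* $r_l^\circ(\beta,L)$, which depends on the design only through the law of $X_l$.

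Let $\mathcal F^*(c)$ be the class of additive functions with $|\mathcal S_0|\le s$ such that each $l\in\mathcal S_0$ has its own $(\beta,L)\in[\beta_0,\beta_1]\times[L_0,L_1]$ with

$$|\alpha_l|_\beta\le L,\qquad\|\alpha_l\|\ge c\,r_l^*(\beta,L).$$

Define $\mathcal F^\circ(c)$ in the same way from $r_l^\circ$. Strong and weak components may occur together. The risk of a selector $\hat{\mathcal S}$ over a class $\mathcal F$ is $\mathcal R(\hat{\mathcal S},\mathcal F)=\sup_{\mathcal F}P(\hat{\mathcal S}\ne\mathcal S_0)$. Our aim is to show that the critical value of $c$ is one.

## 3. Weighted Wald Selection

### 3.1. The statistics

A hat on $G,\Gamma,V$ or $M$ means that sample covariances, with divisor $n$, replace the population ones. Let $U_l$ be the $n\times N$ matrix with rows $n^{-1/2}\{\phi(X_{il})-\bar\phi_l\}^T\hat G_{ll}^{-1/2}$, where $\bar\phi_l$ is the sample mean. Its columns are orthonormal. Put $U_B=(U_l)_{l\in B}$, so that $U_B^TU_B=\hat\Gamma_B$.

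Let $H_{l,B}$ be the $l$th block of rows of $\hat\Gamma_B^{-1}U_B^T$. Then $z_{l,B}=H_{l,B}\mathbf Y$ is the least squares coefficient vector of variable $l$ in model $B$, and $H_{l,B}H_{l,B}^T=\hat V_{l,B}$. Let $P_B^\perp$ be the projection on the orthogonal complement of $\mathbf 1$ and the columns of $U_B$, and put $\hat\sigma_B^2=|P_B^\perp\mathbf Y|^2/(n-1-N|B|)$.

With $h_n=1/\log\log n$, let $\Lambda$ consist of the points $(\beta_0+ih_n,\tau_0(1+h_n)^j)$, $i,j=0,1,\ldots$, that lie in $[\beta_0,\beta_1]\times[\tau_0,N]$. For $\lambda\in\Lambda$, define

$$A_{l,\lambda}=\frac{\hat V^{-1/2}\hat M_l(\lambda,\hat V)\hat V^{-1/2}}{\sqrt2\,\|\hat M_l(\lambda,\hat V)\|_F},\qquad T_{l,\lambda}(B)=\frac{z_{l,B}^TA_{l,\lambda}z_{l,B}}{\hat\sigma_B^2}-\mathrm{tr}(A_{l,\lambda}\hat V_{l,B}).\tag{3.1}$$

We speak of *joint weights* when $\hat V=\hat V_{l,\mathcal D}$, and of *marginal weights* when $\hat V=I$. For a fixed $\delta\in(0,1)$, put

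$$T_l(B)=\max_{\lambda\in\Lambda}T_{l,\lambda}(B),\qquad t=(1+\delta)\sqrt{2a_n}.$$

The tuning uses only $\beta_0,\beta_1,\bar s,N$ and $\delta$. Each selector below returns the empty set when it is otherwise undefined.

### 3.2. The selectors

For fixed $d$, we use joint weights and set $\hat{\mathcal S}_1=\{l:T_l(\mathcal D)>t\}$.

For large $d$, we use marginal weights and compare candidate sets in pairs. Say that $\mathcal S$ *beats* $\mathcal S'$ if, with $B=\mathcal S\cup\mathcal S'$,

$$\sum_{l\in\mathcal S\setminus\mathcal S'}\{T_l(B)-t\}>\sum_{l\in\mathcal S'\setminus\mathcal S}\{T_l(B)-t\}.\tag{3.2}$$

Among the sets of size at most $\bar s$, at most one beats all the others. We call it $\hat{\mathcal S}_2$.

- **Remark 1**: A difference of residual sums of squares sees only the part of a component that the other variables cannot explain. In a model containing $\mathcal S_0$, the mean of $z_{l,B}$ retains the whole component, up to truncation error. Dependence enters through the covariance, where a few strongly confounded directions have little effect on (3.1).
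- **Remark 2**: When $G_{ll}=V=I$, (2.2) gives the testing weights of Ermakov (1990), which are also used in the white noise papers cited above. Maximization over a grid, and its $\log\log n$ cost, come from adaptive testing (Spokoiny (1996) and Ingster and Suslina (2003)). Selection by pairwise tests is also an established idea; see Birgé (2006) and, for linear models, Gao, Tai and Aragam (2023).

### 3.3. A screening algorithm

The selector $\hat{\mathcal S}_2$ requires an exhaustive search. Forward regression (Wang (2009)) avoids such a search, but near the boundary two dependent components can mask each other. We therefore add a second score that looks in the confounded directions.

Use marginal weights, let $q=\lceil\bar s^3\log^4n\rceil$, and define the seminorm

$$\Delta_j(y)=\max\{|U_F^TU_jy|:F\subseteq\mathcal D\setminus\{j\},\ |F|<q\}.$$

It is computed by sorting the numbers $|U_l^TU_jy|$. Start from $B=\emptyset$ and perform $\lceil\bar s^3\log^2n\rceil$ rounds, stopping early if $B=\mathcal D$. In each round compute, for $j\notin B$,

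$$y_j=U_j^TP_B^\perp\mathbf Y,\qquad T'_{j,\lambda}=y_j^TA_{j,\lambda}y_j-\hat\sigma_B^2\,\mathrm{tr}(A_{j,\lambda}U_j^TP_B^\perp U_j).$$

Add to $B$ one maximizer of $\Delta_j(y_j)$ and, for each $\lambda\in\Lambda$, one maximizer of $T'_{j,\lambda}$. With the final $B$, set $\hat{\mathcal S}_3=\{l\in B:T_l(B)>t\}$. The number of operations is polynomial in $n$ and $d$.

## 4. Asymptotic Properties

In the following assumptions, $\kappa\ge3$ is a constant, and the integer $q$ is specified in each theorem.

**(A1)** Each $X_l$ has a density $p_l$ with $\kappa^{-1}\le p_l\le\kappa$. For $|B|\le q$ and square integrable $g_l$,
$$\kappa^{-1}\sum_{l\in B}\mathrm{Var}\,g_l(X_l)\le\mathrm{Var}\sum_{l\in B}g_l(X_l)\le\kappa\sum_{l\in B}\mathrm{Var}\,g_l(X_l).$$

**(A2)** $n\bar sN^{-2\beta_0}=o(\sqrt{\tau_0a_n})$ and $qN\log(dn)\log^2n=o(n)$.

**(A3)** For some fixed $\beta'\in[\beta_0,\beta_1)$ and all $l$ and $g$, the $L_2$ projection $\sum_{j\ne l}g_j(X_j)$ of $g(X_l)$ on the additive functions of the other covariates satisfies $|g_j|_{\beta_0}\le\kappa|g|_{\beta'}$.

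For fixed $d$, (A2) holds with $N=\lceil n^{1/(2\beta_0)}\rceil$. In the lower bounds, the infimum is over all selectors, including those that know $\sigma$ and the law of $\mathbf X$. These bounds hold for each admissible design, not only for a least favorable one.

**Theorem 1.** *Let $d$ be fixed, let $s=\bar s=q=d$, and assume* (A1) *and* (A2).

(a) *If $E(\varepsilon^4|\mathbf X)\le\kappa$, then $\mathcal R\{\hat{\mathcal S}_1,\mathcal F^*(1+\delta)\}\to0$.*

(b) *If* (A3) *holds and $\varepsilon$ is standard normal given $\mathbf X$, then $\liminf_n\inf_{\hat{\mathcal S}}\mathcal R\{\hat{\mathcal S},\mathcal F^*(1-\delta)\}\ge1/2$.*

To treat large $d$, let $\chi_{lj}^2=\iint p_{lj}^2/(p_lp_j)-1$ be the mean square contingency of $(X_l,X_j)$, where $p_{lj}$ is their joint density. Set $\chi^2_{lj}=\infty$ if there is no such density. Put

$$\Phi=\max_{|B|\le q}\ \max_{l\in B}\sum_{j\in B\setminus\{l\}}\chi_{lj}^2.$$

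**(A4)** $E\{\exp(\varepsilon^2/\kappa)|\mathbf X\}\le2$ and $a_n(\Phi+\log^2n)=o(\tau_0)$.

This assumption requires neither smooth densities nor small correlations. For bounded $\Phi$, it allows $\log d$ up to $n^{1/(2\beta_1+1)}$, apart from logarithmic factors. This is also the range of the white noise results in Butucea and Stepanova (2017).

**Theorem 2.** *Let $q=2\bar s$, and assume* (A1), (A2) *and* (A4).

(a) *One has $\mathcal R\{\hat{\mathcal S}_2,\mathcal F^\circ(1+\delta)\}\to0$.*

(b) *If $\varepsilon$ is standard normal given $\mathbf X$, then $\liminf_n\inf_{\hat{\mathcal S}}\mathcal R\{\hat{\mathcal S},\mathcal F^\circ(1-\delta)\}\ge1/2$. If also $d\to\infty$, the limit is one.*

**Theorem 3.** *Let $q=\lceil\bar s^3\log^4n\rceil$ and $\Phi'=\Phi+qa_n(1+N^2/n)$. Assume* (A1), (A2), (A4) *and $q\Phi'=o(\sqrt{\tau_0a_n})$. Then $\mathcal R\{\hat{\mathcal S}_3,\mathcal F^\circ(1+\delta)\}\to0$.*

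The marginal boundary has a closed form.

**Theorem 4.** *Assume* (A1), (A2) *and $\tau_0\to\infty$. If all $p_l$ lie in a fixed compact subset of $L_2[0,1]$ then, uniformly in $l$ and $(\beta,L)\in[\beta_0,\beta_1]\times[L_0,L_1]$,*

$$r_l^\circ(\beta,L)^2\sim(4\beta+1)L^{2/(4\beta+1)}\left\{\frac{\sigma^4u_n^2\int_0^1p_l^{1/(2\beta)}}{\pi(2\beta+1)(4\beta+1)\,n^2}\right\}^{2\beta/(4\beta+1)}.\tag{4.1}$$

*If $d=q$ is fixed and $\Phi$ is bounded, then $r_l^*\sim r_l^\circ$ uniformly, with or without the compactness condition.*

## 5. Examples

### 5.1. A fixed design with a bounded density

Let $d$ be fixed, and let $\mathbf X$ have a fixed density bounded away from zero and infinity. Then (A1) holds and $\Phi$ is bounded. By Theorems 1(a), 2(b) and 4, the exact boundary is (4.1) with $u_n^2\sim2\log\log n$, and $\hat{\mathcal S}_1$ attains it. For $\beta=2$, the squared boundary has order $(\sqrt{\log\log n}/n)^{8/9}$. The argument of Xue (2009) needs squared norms of larger order than $n^{-4/5}$.

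With $\beta_0=1$ and $L_1$ large, any fixed continuously differentiable components belong to the class for large $n$. A polynomial spline fit on $\hat{\mathcal S}_1$ then equals the fit on $\mathcal S_0$ with probability tending to one. It thus has the oracle convergence rate, and no local minimizer has to be chosen. This conclusion uses our assumptions of constant error variance and four moments.

### 5.2. Tied covariates

Let $d\ge2$ be fixed. With probability $\rho\in(0,1)$, let all the $X_l$ equal one uniform variable, and otherwise let them be independent and uniform. Then $\mathrm{Cov}\{g(X_l),f(X_j)\}=\rho\,\mathrm{Cov}\{g(X_l),f(X_l)\}$ for $l\ne j$, which gives (A1). A centered $g(X_l)$ has projection $\rho\{1+(d-2)\rho\}^{-1}\sum_{j\ne l}g(X_j)$, which gives (A3). Moreover,

$$V_{l,\mathcal D}=vI,\qquad v=\frac{1+(d-2)\rho}{(1-\rho)\{1+(d-1)\rho\}}>1.$$

The exact boundary is therefore (4.1) with $\sigma^2$ replaced by $v\sigma^2$. In particular, the condition on $\Phi$ cannot be dropped from Theorem 2.

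### 5.3. Markov covariates in high dimension

Let $X_1,\ldots,X_d$ be a stationary Markov chain with a fixed transition density bounded away from zero and infinity. By Doeblin's condition, $\sup|p_{lj}/(p_lp_j)-1|$ decays geometrically in $|l-j|$. This gives $\Phi=O(1)$ and the upper variance bound in (A1). The lower bound follows by conditioning in turn on the even and on the odd coordinates.

Take $N=\lceil(n\bar s)^{1/(2\beta_0)}\rceil$, $\log d\le n^a$ and $\bar s\le n^b$, with $a,b>0$. Theorem 2 applies if

$$a<\frac1{2\beta_1+1},\qquad a+b+\frac{1+b}{2\beta_0}<1.$$

If $\beta_0\ge1$, Theorem 3 applies for each $a<1/(2\beta_1+1)$ and all sufficiently small $b>0$. We do not know whether polynomial time suffices in the whole range of Theorem 2.

## Appendix

By rescaling $Y$, $L_0$ and $L_1$, take $\sigma=1$. The letters $c,C$ denote positive constants. All order symbols are uniform over the function class and over the indices and sets involved.

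In the setting of Theorem 1, let $V=V_{l,\mathcal D}$, $r_l=r_l^*$ and $H_l^0=H_{l,\mathcal D}$. In that of Theorems 2 and 3, let $V=I$, $r_l=r_l^\circ$ and $H_l^0=U_l^T$. In all three theorems, $a_n\to\infty$, $a_n\log^2n=o(\tau_0)$, $|\Lambda|=O(h_n^{-2}\log n)$ and $\log(d|\Lambda|)\le\{1+o(1)\}a_n$. The definitions and (A2) give

$$K_\beta^{-2\beta}=\sqrt{K_\beta a_n}/n,\qquad\tau_0=o(K_\beta),\qquad K_\beta=o(N).\tag{A.1}$$

Let $\theta_l$ hold the first $N$ coefficients of $\alpha_l$, and put $\mu_l=\sqrt n\,\hat G_{ll}^{1/2}\theta_l$. Up to a multiple of $\mathbf 1$,

$$\mathbf Y=\sum_{l\in\mathcal S_0}U_l\mu_l+b+\varepsilon.$$

Here $\varepsilon$ is now the error vector, and $b$ holds the values of the sum of the series remainders, centered at its expectation.

**Lemma A.1.** *With probability tending to one, $|b|^2=o(\sqrt{\tau_0a_n})$ and $\max_{|B|\le q}\|\hat G_B-G_B\|_{op}=o(1)$. The second statement also holds if the sample covariances are centered at the population means.*

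*Proof.* By (A1), $E|b|^2\le Cn\bar sN^{-2\beta_0}$, so Markov's inequality gives the first claim. Also by (A1), the eigenvalues of $G_B$ lie in $[\kappa^{-2},\kappa^2]$.

Theorem 1.1 of Brugiapaglia, Dirksen, Jung and Rauhut (2021) states the following. Let $W_i$ be i.i.d. $p$-vectors with coordinates bounded by $K$, let $\mathcal T$ lie in the $\ell_1$ ball of radius $\sqrt k$, and let $\epsilon>0$ be below an absolute constant. If $n\ge CK^2\epsilon^{-2}k\log(ep)\log^2(kK^2/\epsilon)$ then, with probability at least $1-2\exp\{-\epsilon^2n/(kK^2)\}$,

$$\sup_{f\in\mathcal T}\Big|\frac1n\sum_i(f^TW_i)^2-E(f^TW_1)^2\Big|\le C\epsilon\Big\{1+\sup_{f\in\mathcal T}E(f^TW_1)^2\Big\}.$$

Let $W_i$ consist of the constant $1$ and all the blocks $\phi(X_{il})-E\phi(X_l)$. Let $\mathcal T$ be the unit vectors supported on the constant and at most $q$ blocks, so that $k=qN+1$. By (A2), one may let $\epsilon\to0$ slowly. This controls both the second moments and the sample means. □

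From now on we condition on a design with these properties. For $|B|\le q$, the eigenvalues of $\hat G_B$, $\hat\Gamma_B$ and $\hat V_{l,B}$ then lie in $[c,C]$. Each of these matrices is within $o(1)$ of its population version in operator norm.

We also use the following consequence of the bounded differences inequality. If two random vectors have norms at most $b_1$ and $b_2$ then, with either centering, their sample cross-covariance satisfies

$$\|\widehat{\mathrm{Cov}}-\mathrm{Cov}\|_F\le Cb_1b_2\sqrt{a_n/n}\tag{A.2}$$

outside an event of probability $O(e^{-3a_n})$. We apply this to $O(e^{2a_n})$ pairs, and include these bounds among the properties of the design.

**Lemma A.2.** *Let $G=G_{ll}$ and $V$ have eigenvalues in $[c,C]$, and let $M=M_l(\lambda,V)$ with $\tau$ sufficiently large.*

(i) *$\|M\|_{op}\le C$ and $\mathrm{rank}\,M\asymp\|M\|_F^2\asymp\min(\tau,N)$.*

(ii) *The infimum in* (2.3) *is attained at some $\tau\asymp K_\beta$, where both terms have order $\sqrt{K_\beta a_n}/n$.*

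(iii) *Suppose $\tau\le N$. Let $M'$ be obtained by changing $G$, $V$ and $\beta$ by $o(1)$, and $\tau$ by a factor $1+o(1)$. Then $\|M'\|_F\le\{1+o(1)\}\|M\|_F$.*

*Proof.* Put $J=G^{-1/2}V^{1/2}$ and $D=D_\lambda$, so that $M=\{J^T(G-D)J\}_+$. The $k$th largest eigenvalue of $G-D$ lies between $c-(\pi k/\tau)^{2\beta}$ and $C-(\pi k/\tau)^{2\beta}$. By the minimax principle, congruence by $J$ multiplies it by a factor in $[c,C]$. This proves (i), and (ii) follows from (i) and (A.1).

By monotonicity of eigenvalues,

$$\|M\|_F=\min\{\|J^TWJ\|_F:W\succeq G-D\}.\tag{A.3}$$

The minimum is attained at $W=J^{-T}MJ^{-1}$, and $0\preceq W\preceq CI$. Fix a small $\epsilon>0$, and let $\Pi$ project on the coordinates $k\le C_1\tau/\epsilon$. On these coordinates $D'-D=o(1)$. On the others $D'\succeq(C_1/\epsilon)I$, because $\beta_0>1/2$. With $x_1=\Pi x$ and $x_2=x-x_1$, for large $n$,

$$\begin{aligned}x^T(G'-D')x&\le x_1^TWx_1+C\epsilon|x_1|^2+(C-C_1)\epsilon^{-1}|x_2|^2\\&\le(1+\epsilon)x^TWx+C\epsilon|x_1|^2+(2C-C_1)\epsilon^{-1}|x_2|^2.\end{aligned}$$

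Take $C_1\ge2C$. Then $(1+\epsilon)W+C\epsilon\Pi$ is feasible in the primed version of (A.3). Since $\|\epsilon\Pi\|_F\le C\sqrt{\epsilon\tau}$ and $\epsilon$ is arbitrary, (iii) follows. □

In particular, $A=A_{l,\lambda}$ is positive semidefinite, with

$$\|A\|_{op}\le C\tau^{-1/2},\qquad\|A\|_F\le C,\qquad\mathrm{tr}A\le C\tau^{1/2}.\tag{A.4}$$

In Lemmas A.3–A.5, the regression function belongs to the relevant class with $c=1+\delta$. Put $\gamma=\delta/90$.

**Lemma A.3.** *For large $n$, each $l\in\mathcal S_0$ has a non-random $\lambda_l=(\tilde\beta_l,\tilde\tau_l)\in\Lambda$ such that $\eta_l=\mu_l^TA_{l,\lambda_l}\mu_l$ satisfies $\eta_l\ge(1+2\delta)u_n$ and $\eta_l\asymp|\mu_l|^2/\sqrt{\tilde\tau_l}$. Also, $|\mu_l|^2\ge\sqrt{\tau_0a_n}$.*

*Proof.* Take the pair $(\beta,L)$ of $\alpha_l$, a minimizer $\tau$ in (2.3), and the corresponding $M$. Choose $\lambda_l$ with $\beta-h_n\le\tilde\beta_l\le\beta$ and $\tau\le\tilde\tau_l\le(1+h_n)\tau$. Since $N^{-2\beta}=o(r_l^2)$, one has $|\mu_l|^2\sim n\|\alpha_l\|^2$.

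Young's inequality gives $x^{2\tilde\beta_l}\le x^{2\beta}+2h_n$ for $x\ge0$. A symmetric matrix is dominated by its positive part. Hence, with $y=\|\alpha_l\|^2/r_l^2\ge(1+\delta)^2$,

$$\begin{aligned}\sqrt2\,\|\hat M_l(\lambda_l,\hat V)\|_F\,\eta_l&\ge n\theta_l^T(\hat G_{ll}-D_{\lambda_l})\theta_l\\&\ge ny\{r_l^2-L^2\tau^{-2\beta}-o(r_l^2)\}=\{1-o(1)\}\sqrt2\,yu_n\|M\|_F.\end{aligned}$$

By Lemma A.2(iii), $\eta_l\ge\{1-o(1)\}yu_n$. The other claims follow from (A.4) and $|\mu_l|^2\asymp y\sqrt{K_\beta a_n}$. □

For a symmetric matrix $Q$, write $[Q]=\varepsilon^TQ\varepsilon-\mathrm{tr}Q$. Under (A4), the Hanson–Wright inequality (Rudelson and Vershynin (2013)) and the sub-Gaussian tail bound give, for fixed $Q$, $w$ and $x\ge1$,

$$|[Q]|\le C(\|Q\|_F\sqrt x+\|Q\|_{op}x),\qquad|w^T\varepsilon|\le C|w|\sqrt x,\tag{A.5}$$

with probability at least $1-4e^{-x}$. The leading noise terms $\xi_{l,\lambda}=[H_l^{0T}A_{l,\lambda}H_l^0]$ need a bound with the exact constant.

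**Lemma A.4.** *Under the assumptions of Theorem* 1(a), 2 *or* 3, *with probability tending to one,*

$$\xi_{l,\lambda}\le t-\delta\sqrt{a_n}\ \text{ for all }l,\lambda,\qquad(1-3\gamma)\eta_l+\xi_{l,\lambda_l}\ge t+\delta\sqrt{a_n}\ \text{ for all }l\in\mathcal S_0.$$

*Proof.* Let $Q=H_l^{0T}A_{l,\lambda}H_l^0$. Then $2\|Q\|_F^2=1$ and $\|Q\|_{op}\le C\tau_0^{-1/2}$. Each column of $H_l^0$ has squared norm at most $CN/n$. By (A.4),

$$\sum_iQ_{ii}^2\le(\max_iQ_{ii})\,\mathrm{tr}Q\le\frac{CN}n,\qquad\max_i\sum_jQ_{ij}^2\le\frac{CN}{n\tau_0}.$$

Let $Q_-$ be the strictly lower triangular part of $Q$. Dyadic splitting writes $Q_-$ as a sum of $\lceil\log_2n\rceil$ matrices, each formed of submatrices of $Q$ with disjoint rows and disjoint columns. Hence $\|Q_-\|_{op}\le C\tau_0^{-1/2}\log n$. With $f=2Q_-\varepsilon$,

$$[Q]=\sum_iQ_{ii}(\varepsilon_i^2-1)+\sum_if_i\varepsilon_i.$$

The last sum is a martingale with predictable variation $|f|^2$, and $E|f|^2=1-2\sum_iQ_{ii}^2$.

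Suppose (A4) holds. By (A.5) and (A2), outside an event of probability $O(e^{-3a_n})$, the diagonal sum is $o(\sqrt{a_n})$, $|f|^2\le1+o(1)$, and $\max_i|f_i|=o(a_n^{-1/2})$. The cumulant generating function $\psi_i$ of $\varepsilon_i$ satisfies $\psi_i(v)\le v^2/2+C|v|^3$ for $|v|\le1$. The variable $\exp\sum_i\{\pm xf_i\varepsilon_i-\psi_i(\pm xf_i)\}$ has mean one. Thus, for $0\le x\le2\sqrt{a_n}$,

$$P\Big(\pm\sum_if_i\varepsilon_i\ge x\Big)\le\exp\{-x^2/2+o(a_n)\}+O(e^{-3a_n}).\tag{A.6}$$

In the setting of Theorem 1(a), there are $O(\log^2n)$ diagonal sums, each with variance $o(\log^{-3}n)$. All are therefore at most one in absolute value, with probability tending to one. For a martingale of variance one, Heyde and Brown (1970) bound the Kolmogorov distance to $N(0,1)$ by $C(m_1+m_2)^{1/5}$. Here $m_1$ is the sum of the fourth moments of the increments, and $m_2$ is the variance of the predictable variation. In our case $m_1\le C/\tau_0$ and $m_2\le C\|Q_-^TQ_-\|_F^2\le C\tau_0^{-1}\log^2n$. The distance is $O(n^{-c})$ while $a_n\sim\log\log n$, so (A.6) holds again.

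Union bounds now give, with probability tending to one,

$$\max_{l,\lambda}\xi_{l,\lambda}\le\sqrt{2a_n}+\frac\delta5\sqrt{a_n},\qquad\min_{l\in\mathcal S_0}\xi_{l,\lambda_l}\ge-\sqrt{2\log s}-\frac\delta5\sqrt{a_n}.$$

Since $(1-3\gamma)\eta_l\ge(1+1.9\delta)u_n$, the lemma follows. □

**Lemma A.5.** *Assume* (A4), *use marginal weights, and let $|F|\le q$. For $l\in F$, fix a sign $e_l$, a vector $\nu_l$, an $N\times n$ matrix $H_l$, and a grid point with weight $A_l$ and noise term $\xi_l$. Suppose that the stacked matrix $H_F$ has $\|H_F\|_{op}\le C$. Put*

$$Q_l=(\nu_l+H_l\varepsilon)^TA_l(\nu_l+H_l\varepsilon)-\mathrm{tr}(A_lH_lH_l^T),\qquad\zeta^2=\sum_{l\in F}\|A_l(H_l-U_l^T)\|_F^2.$$

*Then, for $x\ge1$, with probability at least $1-4e^{-x}$,*

$$\Big|\sum_{l\in F}e_l(Q_l-\nu_l^TA_l\nu_l-\xi_l)\Big|\le\gamma\sum_{l\in F}\nu_l^TA_l\nu_l+C\zeta\sqrt x+\frac{Cx}{\sqrt{\tau_0}}.$$

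*Proof.* With $\mathcal A=\mathrm{diag}(e_lA_l)$, the sum equals $2\nu_F^T\mathcal AH_F\varepsilon+[Q]$, where

$$Q=H_F^T\mathcal A(H_F-U_F^T)+(H_F-U_F^T)^T\mathcal AU_F^T.$$

One has $\|Q\|_F\le C\zeta$, $\|Q\|_{op}\le C\tau_0^{-1/2}$ and $|H_F^T\mathcal A\nu_F|^2\le C\tau_0^{-1/2}\sum\nu_l^TA_l\nu_l$. Apply (A.5) and the arithmetic–geometric mean inequality. □

We record two facts for $B\supseteq\mathcal S_0$ with $|B|\le q$. First, $z_{l,B}=\nu_l+H_{l,B}\varepsilon$ with $\nu_l=\mu_l+H_{l,B}b$. Since $|b|^2/\sqrt{\tau_0}=o(\sqrt{a_n})$,

$$\nu_l^TA_{l,\lambda}\nu_l=o(\sqrt{a_n})\ \ (l\notin\mathcal S_0),\qquad\nu_l^TA_{l,\lambda_l}\nu_l\ge(1-\gamma)\eta_l\ \ (l\in\mathcal S_0).\tag{A.7}$$

Second, define $Q_l$ as in Lemma A.5 with $H_l=H_{l,B}$. Then

$$\hat\sigma_B^2\{T_{l,\lambda}(B)-t\}=Q_l-t+O(\sqrt N\,|\hat\sigma_B^2-1|).\tag{A.8}$$

The next two lemmas serve the lower bounds. The second is a version of the truncated second moment method (Ingster and Suslina (2003)).

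**Lemma A.6.** *Fix $\vartheta\in((1-\delta)^2,1)$. Given $(l,\beta,L)$, take $\tau$, $M$, $J$ and $D$ at a minimizer of* (2.3), *and put*

$$\Sigma=\frac{\sqrt2\,\vartheta u_n}{n\|M\|_F}JMJ^T,\qquad g=\theta^T\{\phi-E\phi(X_l)\},\quad\theta\sim N(0,\Sigma).$$

*With probability at least $1-Ce^{-c\tau}$, one has $|g|_\beta\le L$ and $(1-\delta)r_l\le\|g\|\le r_l$. Moreover,*

$$n\Sigma\preceq C\sqrt{a_n/\tau}\,(I+D)^{-1}.\tag{A.9}$$

*If $J^T\Psi^T\Psi J=I+o(1)$ in operator norm, then $R=n\Psi\Sigma\Psi^T$ satisfies*

$$\|R\|_F^2\sim2\vartheta^2u_n^2,\qquad\|R\|_{op}\le C\sqrt{a_n/\tau},\qquad\mathrm{tr}R\le C\sqrt{a_n\tau}.\tag{A.10}$$

*Proof.* The derivative of $\|M\|_F^2$ with respect to $x=\tau^{-2\beta}$ is $-2x^{-1}\mathrm{tr}(MJ^TDJ)$. The first order condition in (2.3) therefore reads $\mathrm{tr}(\Sigma D)=\vartheta L^2\tau^{-2\beta}$. Also, $\mathrm{tr}\{\Sigma(G-D)\}=\sqrt2\vartheta u_n\|M\|_F/n$. Hence $E|g|_\beta^2=\vartheta L^2$ and $E\|g\|^2=\vartheta r_l^2$.

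Since $M^{1/2}J^T(G-D)JM^{1/2}=M^2\succeq0$, one has $M^{1/2}J^T(I+D)JM^{1/2}\preceq CI$. This is (A.9). The Gaussian quadratic forms $\theta^TG\theta$ and $\theta^TD\theta$ thus have means of order $r_l^2$ and eigenvalues at most $Cr_l^2/\tau$. The probability bound follows from (A.5). Finally, (A.10) follows from Lemma A.2(i). □

**Lemma A.7.** *Let $\{R_\omega\}$ be a family of $e^{\{1+o(1)\}a_n}$ positive semidefinite matrices. Suppose that $\|R_\omega\|_{op}=o(1)$, that $\mathrm{tr}(R_\omega R_{\omega'})=o(1)$ for $\omega\ne\omega'$, and that $\|R_\omega\|_F^2\le4(1-2c)a_n$ for some $c>0$. Then the uniform mixture of the laws $N(0,I+R_\omega)$ is at total variation distance $o(1)$ from $N(0,I)$.*

*Proof.* Let $Z_\omega$ be the likelihood ratio. Under $N(0,I+R_\omega)$, $\log Z_\omega$ has mean $\{1+o(1)\}\|R_\omega\|_F^2/4$ and variance $O(a_n)$. Let $\bar Z$ be the average of $Z_\omega I\{\log Z_\omega\le(1-c)a_n\}$. By Chebyshev's inequality, $E\bar Z\to1$ under $N(0,I)$.

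For $\omega\ne\omega'$, $EZ_\omega Z_{\omega'}=\det(I-R_\omega R_{\omega'})^{-1/2}=1+o(1)$. Hence $E\bar Z^2\le1+o(1)+e^{-ca_n+o(a_n)}$. So $\bar Z$, and with it the untruncated average, tends to one in $L_1$. □

For the lower bounds, fix $L=L_0$ and $\beta_*\in(\max(1,\beta_0),\beta_1)$. In Theorem 1, also take $\beta_*>\beta'$. Starting from $\beta_1$, choose as many orders $\beta\in[\beta_*,\beta_1]$ as possible with successive ratios of $K_\beta$ equal to $a_n^3$. Their number is $k_n\asymp\log n/\log a_n$, so $\log(dk_n)\sim a_n$.

A *label* $\omega=(l,\beta)$ consists of a variable and one of these orders, and carries the prior of Lemma A.6. For two labels of the same variable, ordered so that $\omega$ has the larger $K_\beta$, (A.10) gives

$$\mathrm{tr}(R_\omega R_{\omega'})\le\|R_\omega\|_{op}\,\mathrm{tr}R_{\omega'}\le Ca_n^{-1/2}.\tag{A.11}$$

**Proof of Theorem 1.**

(a) Take $B=\mathcal D$. Chebyshev's inequality gives $\hat\sigma_B^2-1=O_p(n^{-1/2}+|b|^2/n)$, so the remainder in (A.8) is $o_p(\sqrt{a_n})$. Moreover,

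$$Q_l=\nu_l^TA_{l,\lambda}\nu_l+2\nu_l^TA_{l,\lambda}H_{l,B}\varepsilon+\xi_{l,\lambda}.$$

The middle term has variance at most $C\tau_0^{-1/2}\nu_l^TA_{l,\lambda}\nu_l$, and $d|\Lambda|=o(\sqrt{\tau_0})$. With probability tending to one, its absolute value is therefore at most $(\nu_l^TA_{l,\lambda}\nu_l)^{1/2}\le\gamma\nu_l^TA_{l,\lambda}\nu_l+1/\gamma$ for all $l$ and $\lambda$. By (A.7), (A.8) and Lemma A.4, $T_l(\mathcal D)>t$ exactly when $l\in\mathcal S_0$.

(b) Let the base model have $\alpha_0=0$, $\alpha_1=0$ and, for $j>1$, components $\alpha_j^0$ proportional to $\phi_1-E\phi_1(X_j)$ with $|\alpha_j^0|_{\beta_0}=L_1/2$. Draw a label of variable 1 uniformly, and draw $g$ from its prior. Let $\sum_{j>1}f_j(X_j)$ be the projection of $g(X_1)$ on the span of the first $N$ centered basis functions of the other covariates. The alternative model has $\alpha_1=g$ and $\alpha_j=\alpha_j^0-f_j$.

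We check that the alternative lies in $\mathcal F^*(1-\delta)$ with probability tending to one. Let $g_j$ be the centered functions in (A3), and let $g_j^N$ be their centered truncations after $N$ terms. Since $\sum f_j$ is also the projection of $\sum g_j$,

$$\Big\|\sum_j(f_j-g_j^N)\Big\|\le\Big\|\sum_j(g_j-g_j^N)\Big\|\le CN^{-\beta_0}|g|_{\beta'}.$$

The function $f_j-g_j^N$ involves only the first $N$ basis functions, so (A1) gives $|f_j|_{\beta_0}\le C|g|_{\beta'}$. On the event in Lemma A.6, Hölder's inequality gives $|g|_{\beta'}\le|g|_\beta^{\beta'/\beta}|\theta|^{1-\beta'/\beta}=o(1)$. Thus each $\alpha_j$ with $j>1$ is admissible with the pair $(\beta_0,L_1)$.

The alternative adds a vector $\sqrt n\Psi\theta$ to the base mean, where $\Psi$ depends only on the design. By the Schur complement formula, $\|g-\sum f_j\|^2=\theta^T(JJ^T)^{-1}\theta$. Lemma A.1 then gives $J^T\Psi^T\Psi J=I+o(1)$. Since $u_n^2\sim2a_n$, (A.10), (A.11) and Lemma A.7 show that the two models are at total variation distance $o(1)$. Their supports differ, so the two error probabilities of any selector sum to at least $1-o(1)$. □

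**Proof of Theorem 2.**

(a) Let $w_B=P_B^\perp(\mathbf Y-\varepsilon)$. There are at most $e^{qa_n}$ sets with $|B|\le q$. By (A.5) with $x=2qa_n$, with probability tending to one they all satisfy

$$|\hat\sigma_B^2-1|\le C\big(\sqrt{qa_n/n}+|w_B|^2/n\big).\tag{A.12}$$

If $B\supseteq\mathcal S_0$, then $|w_B|\le|b|$. By (A2), the remainder in (A.8) is then $o(\sqrt{a_n})$.

The normal equations give

$$H_{l,B}-U_l^T=-\sum_{j\in B\setminus\{l\}}\hat\Gamma_{lj}H_{j,B}.\tag{A.13}$$

The entries of $\Gamma_{lj}$ are coefficients of $p_{lj}/(p_lp_j)-1$ in an orthonormal system of $L_2(p_l\otimes p_j)$. By Bessel's inequality, $\|\Gamma_{lj}\|_F^2\le\chi_{lj}^2$. Splitting $\hat\Gamma_B$ into $\Gamma_B$ and $\hat\Gamma_B-\Gamma_B$, we obtain

$$\|A_{l,\lambda}(H_{l,B}-U_l^T)\|_F\le C\big(\|A_{l,\lambda}\|_{op}\sqrt\Phi+\|A_{l,\lambda}\|_F\|\hat\Gamma_B-\Gamma_B\|_{op}\big)=o(1).$$

Let $\mathcal S\ne\mathcal S_0$ have size at most $\bar s$. Put $F=\mathcal S\triangle\mathcal S_0$, $k=|F|$ and $B=\mathcal S_0\cup F$. Take $e_l=1$ on $\mathcal S_0$ and $e_l=-1$ elsewhere. The set $F$ determines $B$ and the signs. There are at most $(d|\Lambda|)^k\le e^{2ka_n}$ choices of $F$ and its grid points.

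Apply Lemma A.5 with $x=3ka_n$ and $\zeta^2=o(k)$. Its last two terms are $o(k\sqrt{a_n})$, and the failure probabilities sum to at most $4\sum_{k\ge1}e^{-ka_n}\to0$. We may thus use $\lambda_l$ for $l\in\mathcal S_0$, and a maximizer of $T_{l,\lambda}(B)$ for $l\notin\mathcal S_0$. By (A.7), (A.8) and Lemma A.4,

$$\begin{aligned}\hat\sigma_B^2\sum_{l\in F}e_l\{T_l(B)-t\}&\ge\sum_{l\in F\cap\mathcal S_0}\{(1-\gamma)^2\eta_l+\xi_l-t\}+\sum_{l\in F\setminus\mathcal S_0}(t-\xi_l)-o(k\sqrt{a_n})\\&\ge\{\delta-o(1)\}k\sqrt{a_n}>0.\end{aligned}$$

Hence $\mathcal S_0$ beats every other set, with probability tending to one.

(b) Take $\alpha_0=0$, and let $\Psi_l$ have rows $n^{-1/2}\{\phi(X_{il})-E\phi(X_l)\}^T$. For $\omega=(l,\beta)$, the matrix $R_\omega=n\Psi_l\Sigma_\omega\Psi_l^T$ satisfies (A.10). By (A.9) and $\mathrm{tr}(I+D)^{-1}\le C\tau$,

$$n\,|\Sigma_\omega^{1/2}\{\phi(x)-E\phi(X_l)\}|^2\le C\sqrt{a_n\tau}\quad\text{for all }x.$$

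For labels of different variables $l$ and $j$, (A.2) therefore gives

$$\mathrm{tr}(R_\omega R_{\omega'})=n^2\|\Sigma_\omega^{1/2}\Psi_l^T\Psi_j\Sigma_{\omega'}^{1/2}\|_F^2\le\frac{Ca_n\Phi}{\tau_0}+\frac{Ca_n^2K_{\beta_*}}n=o(1).$$

For the last step, $a_n\le K_{\beta_1}$ implies $a_n\le n^{1/(2\beta_1+1)}=o(n^{1/3})$, and $a_n^2K_{\beta_*}\le n^{2/5}a_n^{9/5}$. Together with (A.11), this verifies the trace condition of Lemma A.7. Passing to a subsequence, assume $\log s/a_n\to c_0^2$ with $c_0\in[0,1]$.

Suppose $c_0=0$, so that $u_n^2\sim2a_n$. Split $\mathcal D$ into $k$ nearly equal groups, where $k=1$, or $k$ is any fixed integer if $d\to\infty$. For each group, draw one of its labels uniformly and make only that variable active. By Lemma A.7, each of these $k$ mixtures is at distance $o(1)$ from the zero model. The $k+1$ models have disjoint sets of possible supports. By Lemma A.6, the risk is at least $k/(k+1)-o(1)$. This gives both assertions.

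Suppose $c_0>0$. Take $\vartheta$ so close to one that $\vartheta(1+c_0)>1$, and put $u=\vartheta u_n$. Make each variable active independently with probability $s/(2d)$, with a uniform label and a component drawn from its prior. Call the set of active labels the *configuration*. With probability tending to one, at most $s$ variables are active and at least $d/4$ are inactive. Since $se^{-c\tau_0}\to0$, the regression function also lies in $\mathcal F^\circ(1-\delta)$ with probability tending to one.

Given such a configuration, $\mathbf Y\sim N(0,\Omega)$, where $\Omega=I+\sum R_\omega$ and the sum is over the active labels. Lemma A.1 and (A.9) give $\|\Omega-I\|_{op}=o(1)$. For the rest of this proof, form $[\,\cdot\,]$ with the standard normal vector $\Omega^{-1/2}\mathbf Y$. Let $\omega$ be a label of an inactive variable, and put $\tilde R=\Omega^{-1/2}R_\omega\Omega^{-1/2}$. Adding $\omega$ changes the log likelihood by

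$$\tfrac12[\tilde R(I+\tilde R)^{-1}]-\tfrac14\{1+o(1)\}\|\tilde R\|_F^2=\tfrac12[R_\omega]-\tfrac12u^2+o_p(a_n).$$

The remainder is uniform in $\omega$ by (A.5), because $\tilde R(I+\tilde R)^{-1}-R_\omega$ has Frobenius norm $o(\sqrt{a_n})$ and operator norm $o(1)$.

Fix $\epsilon\in(0,1)$ and put $u'=(1-\epsilon)\sqrt{2a_n}$. If the standard normal vector had covariance $I+(u'/u)R_\omega$ instead, $[R_\omega]/2$ would have mean $\{1+o(1)\}uu'$ and variance $O(a_n)$. By Lemma A.7, the mixture of these laws over the labels of inactive variables is at distance $o(1)$ from $N(0,I)$. Since $\epsilon$ is arbitrary, $\max_\omega[R_\omega]/2\ge u\sqrt{2a_n}-o_p(a_n)$.

Adding a label changes the log prior by $\log s-a_n+o(a_n)$. Some addition therefore increases the log posterior by at least

$$\log s-\tfrac12(u-\sqrt{2a_n})^2-o_p(a_n)=\big(c_0^2-\{\vartheta(1+c_0)-1\}^2\big)a_n-o_p(a_n).$$

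The coefficient of $a_n$ is positive; denote it by $2c_1$. Call a configuration *dominated* if adding one label multiplies its posterior probability by at least $e^{c_1a_n}$. The true configuration is dominated with probability tending to one.

For given data, map each dominated configuration with support $\hat{\mathcal S}$ to one that dominates it. This map is injective, because deleting the label outside $\hat{\mathcal S}$ inverts it. These configurations thus have total posterior probability at most $e^{-c_1a_n}$. Hence $P(\hat{\mathcal S}=\mathcal S_0)\to0$ under the prior, uniformly over selectors. □

**Proof of Theorem 3.**

By (A.2), $\|U_F^TU_j\|_F^2\le C(\Phi+qN^2a_n/n)\le C\Phi'$ whenever $|F|<q$ and $j\notin F$. Consider $H_j=H_{j,B}$ for $j\in B$ and $|B|\le q$, or $H_j=U_j^TP_B^\perp$ for $j\notin B$ and $|B|<q$. In both cases $\|H_j-U_j^T\|_F^2\le C\Phi'$. This follows from (A.13) in the first case, and from $H_j-U_j^T=-U_j^TU_B\hat\Gamma_B^{-1}U_B^T$ in the second.

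Apply Lemma A.5 to single variables, with $\nu_j=H_j(\mathbf Y-\varepsilon)$, $x=5qa_n$ and $\zeta^2\le C\Phi'/\tau_0$. Apply (A.5) to $|U_F^TU_jH_j\varepsilon|^2$ with the same $x$. There are at most $2e^{4qa_n}$ cases. With probability tending to one, they all satisfy

$$|Q_j-\nu_j^TA_{j,\lambda}\nu_j-\xi_{j,\lambda}|\le\gamma\nu_j^TA_{j,\lambda}\nu_j+o(\sqrt{a_n}),\qquad\Delta_j(H_j\varepsilon)\le C\sqrt{\Phi'}.\tag{A.14}$$

We work on the event where (A.12), (A.14) and the conclusions of Lemma A.4 hold. For large $n$, every set $B$ visited by the algorithm has $|B|+\bar s<q$. If the final $B$ contains $\mathcal S_0$, then (A.7), (A.8) and (A.14) give $\hat{\mathcal S}_3=\mathcal S_0$. It remains to prove this inclusion.

Consider a round that starts from $B\not\supseteq\mathcal S_0$. Let $l$ maximize $|\mu_l|$ over $\mathcal S_0\setminus B$, and put $B'=B\cup\mathcal S_0$ and $\nu_j=U_j^Tw_B$. The matrix $H_{l,B'}$ annihilates $\mathbf 1$ and $U_B$, so $H_{l,B'}w_B=\mu_l+H_{l,B'}b$. By Lemma A.3, $|b|=o(|\mu_l|)$. Consequently

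$$c|\mu_l|^2\le|w_B|^2\le C\bar s|\mu_l|^2.\tag{A.15}$$

We claim that the round adds a variable $j$ with $|\nu_j|^2\ge c|\mu_l|^2/\bar s^2$. Let $\epsilon>0$ be a small constant.

Suppose first that $\max_{j\notin B}\Delta_j(\nu_j)\ge\epsilon|\mu_l|/\bar s$. Since $\bar s^2\Phi'=o(|\mu_l|^2)$, (A.14) shows that the maximizer of $\Delta_j(y_j)$ has $\Delta_j(\nu_j)\ge\epsilon|\mu_l|/(2\bar s)$. The claim follows because $\Delta_j(y)\le C|y|$.

Otherwise, consider $\nu=U_{B'}^Tw_B$, whose blocks in $B$ vanish. It satisfies

$$|(\hat\Gamma_{B'}-I)\nu|\le\sum_{j\in\mathcal S_0\setminus B}\Delta_j(\nu_j)\le\epsilon|\mu_l|.$$

Hence $|\hat\Gamma_{B'}^{-1}\nu-\nu|\le C\epsilon|\mu_l|$. The $l$th block of $\hat\Gamma_{B'}^{-1}\nu$ is $H_{l,B'}w_B$, so $|\nu_l-\mu_l|\le C\epsilon|\mu_l|$. For $\epsilon$ small enough, (A.4) and Lemma A.3 give $\nu_l^TA_{l,\lambda_l}\nu_l\ge(1-\gamma)\eta_l$.

At $\lambda=\lambda_l$, (A.12) and (A.15) give, for every $j\notin B$,

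$$|T'_{j,\lambda_l}-Q_j|\le C\sqrt{\tilde\tau_l}\,\big(\sqrt{qa_n/n}+\bar s|\mu_l|^2/n\big)=o(\eta_l).$$

By (A.14) and Lemma A.4, the maximizer $j$ of $T'_{j,\lambda_l}$ thus satisfies

$$t+\gamma\eta_l-o(\eta_l)\le T'_{l,\lambda_l}\le T'_{j,\lambda_l}\le(1+\gamma)\nu_j^TA_{j,\lambda_l}\nu_j+t+o(\eta_l).$$

Therefore $|\nu_j|^2\ge c\sqrt{\tilde\tau_l}\,\eta_l\ge c|\mu_l|^2$, and the claim holds again.

Adding $j$ reduces $|w_B|^2$ by at least $|\nu_j|^2$. By (A.15), each round that starts with a relevant variable missing multiplies $|w_B|^2$ by at most $1-c/\bar s^3$. Initially $|w_\emptyset|^2\le Cn\bar s\le n^2$. If a relevant variable were missing at the end, we would have $|w_B|^2\le n^2e^{-c\log^2n}\to0$. This contradicts (A.15) and Lemma A.3. □

**Proof of Theorem 4.**

By Lemma A.2(ii), only $\tau\asymp K_\beta$ matters, so $\tau\to\infty$ and $\tau=o(N)$. By compactness, it suffices to consider sequences along which $\beta$ converges and $p_l\to p$ in $L_2$. Write $G=G_{ll}$ and $D=D_\lambda$, and let $\mathcal N(y)$ be the number of positive eigenvalues of $yG-D$. We show that

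$$\frac{\mathcal N(y)}\tau\to\frac{y^{1/(2\beta)}}\pi\int_0^1p^{1/(2\beta)},\qquad y>0.\tag{A.16}$$

First restrict both matrices to the first $m=\lfloor C_2\tau/\pi\rfloor$ coordinates, where $C_2$ is a large constant. Replacing $p_l$ by $p$ changes $G$ by $O(m\int(p_l-p)^2)=o(m)$ in squared Frobenius norm. With $c_k=\int_0^1\cos(\pi kx)p(x)\,dx$, the entries become

$$G_{kk'}=c_{k-k'}+c_{k+k'}-2c_kc_{k'}.$$

Delete the last two terms, and delete all entries outside consecutive diagonal blocks of size $\lfloor\sqrt m\rfloor$. Since $\sum c_k^2<\infty$, both changes are $o(m)$ in squared Frobenius norm. So is the change from making $D$ constant on each block.

Let $\upsilon,\upsilon'$ be independent and uniform on $[0,1]$. By Szegő's theorem (Grenander and Szegő (1958)), the eigenvalue distribution of a growing Toeplitz block $(c_{k-k'})$ tends to the law of $p(\upsilon)$. By the Hoffman–Wielandt inequality, the eigenvalue distribution of the restricted $yG-D$ tends to the law of $yp(\upsilon)-(C_2\upsilon')^{2\beta}$. This law has no atom at zero and gives mass $C_2^{-1}\int(yp)^{1/(2\beta)}$ to $(0,\infty)$. This proves (A.16) for the restricted count $\mathcal N_m$.

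Let $\Pi$ project on the first $m$ coordinates. For $\epsilon\in(0,1)$, $G\preceq(1+\epsilon)\Pi G\Pi+C\epsilon^{-1}(I-\Pi)$. Taking $C_2$ large enough gives $\mathcal N_m(y)\le\mathcal N(y)\le\mathcal N_m\{(1+\epsilon)y\}$, and (A.16) follows. By dominated convergence,

$$\|M_l(\lambda,I)\|_F^2=2\int_0^1(1-y)\mathcal N(y)\,dy\sim\frac{8\beta^2\,\tau\int_0^1p_l^{1/(2\beta)}}{\pi(2\beta+1)(4\beta+1)}.$$

Inserting this in (2.3) and minimizing over $\tau$ gives (4.1).

Finally, let $d=q$ be fixed and $\Phi$ bounded, and put $V=V_{l,\mathcal D}$. Then $\|V-I\|_F\le C\|\Gamma_{\mathcal D}-I\|_F\le C$. By (A.3) and $V\succeq I$,

$$\|M_l(\lambda,I)\|_F\le\|M_l(\lambda,V)\|_F\le\|V^{1/2}M_l(\lambda,I)V^{1/2}\|_F\le\|M_l(\lambda,I)\|_F+C.$$

Since $\|M_l(\lambda,I)\|_F\to\infty$, it follows that $r_l^*\sim r_l^\circ$. □
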